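\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode,float}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\I}{\mathcal{I}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Regret of Safety-Aware Switching:\\ A Short Proof for LQR with Unknown Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a switched Linear Quadratic Regulator (LQR) whose modes have unknown dynamics and are announced one switch ahead. Abbaszadeh Chekan, Etesami and Langbort bounded the regret of their Safety-Aware Switching algorithm by $\mathcal{O}(|\M|^{1/4}n_s^{3/4}+n_m)$, up to logarithmic factors. Here $|\M|$, $n_s$ and $n_m$ count the modes, the switches and the malignant switches. We give a short, self-contained proof of their theorem, for every exploration exponent and confidence level that it covers. The proof rests on two observations. The relaxed semidefinite program (SDP) solved by the algorithm is a Lipschitz perturbation of the Riccati equation. Moreover, the certification test of the algorithm says that the injected excitation dominates a square-root martingale fluctuation. The bound holds for the realized regret, and one term of the original bound disappears. We make explicit the sub-Gaussian hypothesis that the original proof uses, and we replace one circular tuning equation by a lower bound.
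\end{abstract}

\section{Introduction}

Learning to control a switched system involves a decision that does not arise for a single plant, namely how long to stay in each mode. Leaving too early can destabilize the system, even if every mode is stabilized. Staying too long adds cost. When the dynamics are unknown, this dwell time has to be learned together with the feedback gain.

Abbaszadeh Chekan, Etesami and Langbort \cite{source} treat this problem for linear dynamics and quadratic costs, with an external agent announcing the next mode. Their Safety-Aware Switching (SAS) algorithm runs a known fallback controller in a mode until a test certifies the data collected there. It then takes its gain and dwell time from an optimistic SDP. Their main result \cite[Theorem 16]{source} bounds the regret against a benchmark that knows the dynamics. Its proof imports stability, optimism and excitation lemmas from \cite{anytime}, distinguishes four pairings of consecutive controllers, and splits the regret into eleven terms.

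Most of this work can be avoided. SAS injects exploration noise, so its analysis does not need optimism, and the optimistic correction can be treated as one more estimation error. We therefore measure everything against the true Riccati solution. A single error bound then covers learned and fallback controllers alike, and the regret follows by completing a square.

\subsection{Related Work}

Dwell-time conditions based on Lyapunov functions are classical \cite{hespanha,liberzon}. The switching problem studied here appeared in \cite{early}, which states an $\mathcal{O}(|\M|\sqrt{n_s})$ bound for an earlier algorithm. For SAS, we know of no analysis besides \cite{source}. We retain four ideas from that analysis: contraction over an epoch, a bootstrap between stability and estimation, the telescoping sum that isolates malignant switches, and summation mode by mode.

The relaxed SDP is due to Cohen, Koren and Mansour \cite{cohen}. We also borrow their use of complementary slackness and their lower bound on the conditional covariance of a state--input pair. Bartos et al.\ \cite{bartos} recently simplified optimistic control of a single plant by changing the synthesis problem. Here the synthesis problem is kept.

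Our viewpoint comes from certainty equivalence, where Riccati perturbation bounds take the place of optimism \cite{mania,simchowitz}. Subtracting two Riccati equations is a standard device \cite{lancaster}. Faradonbeh, Tewari and Michailidis \cite{faradonbeh} express regret through squared deviations from the optimal feedback. Jedra and Proutiere \cite{jedra} prove excitation bounds for frequently updated gains by martingale concentration.

\subsection{Contributions}

\begin{itemize}
\item We show that the output of the relaxed SDP is Lipschitz in its data near the true system. This one lemma supplies stability, the gain error and the dwell-time error.
\item We obtain excitation and consistency from one scalar concentration inequality. No self-normalized bound, small-ball estimate or covering argument is needed, and the proof never uses the validity of the confidence ellipsoids.
\item We prove the regret bound of \cite{source} along trajectories, without a separate analysis of fallback epochs. Against a benchmark with integer dwell times, the same argument improves the rate of SAS from $|\M|^{1/4}n_s^{3/4}$ to $|\M|^{1/3}n_s^{2/3}$.
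\end{itemize}
Beyond classical LQR theory, the proof uses only SDP duality and textbook bounds on moment generating functions.

\subsection{Organization and Notations}

Section~\ref{sec:problem} sets up the model and Section~\ref{sec:known} the benchmark. Sections~\ref{sec:unknown} and~\ref{sec:alg} describe SAS. Section~\ref{sec:guar} states the guarantees, and Section~\ref{sec:concl} concludes. Appendix~\ref{app:prelim} contains the concentration inequality, and Appendix~\ref{app:proofs} the remaining proofs.

\medskip\noindent
{\bf Notations:} We write $\|\cdot\|$ for Euclidean and operator norms, $\underline\lambda,\overline\lambda$ for extreme eigenvalues, and $A\bullet B=\tr(A^\top B)$. The norm of a tuple is the sum of the norms of its entries. A \emph{constant} may depend only on the dimensions, on $\|x_1\|$, and on the parameters $\sigma,\sigma_1,\alpha_0,\alpha_1,\vartheta,\nu,\kappa_0,\gamma_0,\bar\alpha,\zeta$ introduced below. In particular, it does not depend on $\delta$, $|\M|$, the mode sequence or the offsets $\bar c_i$. The letter $C$ denotes a positive constant that may change between occurrences, and $O(a)$ is a quantity of norm at most $Ca$.

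\section{Problem Formulation}\label{sec:problem}

Let $i(t)$ be the active mode at time $t$, drawn from a finite set $\M$. Starting from a fixed state $x_1$, the dynamics and the cost are
\[
x_{t+1}=(\Theta_*^{i(t)})^\top z_t+\omega_{t+1},\qquad
c_t=z_t^\top G^{i(t)}z_t,\qquad z_t=\binom{x_t}{u_t}.
\]
The matrix $\Theta_*^i=(A_*^i,B_*^i)^\top$ is unknown, and $G^i=\diag(Q^i,R^i)$ is known. The state has dimension $d_x$. In mode $i$ the vector $z_t$ has dimension $d_i$, and $d=\max_i d_i$. The filtration $\F_t$ contains everything observed or chosen up to time $t$, including $u_t$.

\begin{assumption}\label{as:noise}
For some $\sigma,\sigma_1>0$,
\[
\E[\omega_{t+1}\mid\F_t]=0,\qquad
\E[\omega_{t+1}\omega_{t+1}^\top\mid\F_t]=\sigma^2I,\qquad
\E\big[e^{\|\omega_{t+1}\|^2/\sigma_1^2}\mid\F_t\big]\le2 .
\]
\end{assumption}

The last condition is not listed in \cite[Assumption 1]{source}, but the proof there needs it for the self-normalized and Hanson--Wright inequalities.

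The modes follow a sequence $\I=(i_0,\dots,i_{n_s})$ with $n_s\ge1$. Epoch $k$ consists of the times $t_k\le t<t_{k+1}$ and is spent in mode $i_k$. We put $t_0=1$ and $T=t_{n_s}$. At time $t_k$ the controller learns $i_{k+1}$ and chooses $t_{k+1}$. Modes may repeat, and $i_{k+1}$ may depend on the history $\F_{t_k}$.

\begin{assumption}\label{as:system}
Each mode satisfies $\alpha_0I\preceq G^i\preceq\alpha_1I$ and $\|\Theta_*^i\|\le\vartheta_i\le\vartheta$, and its optimal average cost is $J_*^i\le\nu$. These bounds are known, with $\alpha_0>0$ and $\vartheta\ge1$. Each mode also has a known fallback gain $K_{\rm f}^i$ such that, for some $\kappa_0$ and $\gamma_0\in(0,1)$,
\[
\|K_{\rm f}^i\|\le\kappa_0,\qquad
\|(A_*^i+B_*^iK_{\rm f}^i)^\ell\|\le\kappa_0(1-\gamma_0)^\ell\quad(\ell\ge0).
\]
\end{assumption}

The $(\kappa_0,\gamma_0)$-strongly stabilizing gains assumed in \cite{source} have this property.

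\section{Known-Modes and Unknown-Sequence Setup}\label{sec:known}

A \emph{design} is a triple $D=(K,P,H)$ consisting of a gain, a Lyapunov matrix and a decrement. The exact design of a stabilizing gain $K$ in mode $i$ is given by
\[
F=A_*^i+B_*^iK,\qquad H=Q^i+K^\top R^iK,\qquad P=H+F^\top PF .
\]
Let $D_{\rm f}^i$ be the exact design of $K_{\rm f}^i$, and let $D_*^i=(K_*^i,P_*^i,H_*^i)$ be that of the optimal LQR gain. Then $J_*^i=\sigma^2\tr P_*^i$. With $S^i=R^i+(B_*^i)^\top P_*^iB_*^i$, the Riccati equation states that, for all $z=(x,u)$,
\begin{equation}\label{eq:square}
z^\top G^iz-x^\top P_*^ix+z^\top\Theta_*^iP_*^i(\Theta_*^i)^\top z=(u-K_*^ix)^\top S^i(u-K_*^ix).
\end{equation}

Fix $\bar\alpha\in(0,1)$. For a design with $0\prec H\preceq P$, put $\rho(D)=\overline\lambda(P)/\underline\lambda(P)$ and $q(D)=1-\underline\lambda(H)/\overline\lambda(P)$. The dwell time of \cite{source} for a switch from $D$ to $D'$ is
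\[
\tau(D,D')=\max\{1,\tilde\tau(D,D')\},\qquad
\tilde\tau(D,D')=\frac{\log\big(\rho(D)\rho(D')/\bar\alpha\big)}{\log\big(1/q(D)\big)},
\]
where $\tilde\tau=0$ if $q(D)=0$. In epoch $k$ the benchmark uses the gain $K_*^{i_k}$ and the dwell time $\tau_k^*=\tau(D_*^{i_k},D_*^{i_{k+1}})$. For an algorithm with dwell times $\tau_k$, the regret analyzed in \cite[Appendix B.6]{source} is
\begin{equation}\label{eq:regret}
R(\I)=\sum_{t<T}\big(c_t-J_*^{i(t)}\big)+\sum_{k<n_s}(\tau_k-\tau_k^*)J_*^{i_k}.
\end{equation}

That paper does not distinguish a real dwell time from an integer epoch length, and it charges the benchmark $J_*^i$ per step. We also treat the literal difference of costs,
\[
R^{\rm int}(\I)=\sum_{t<T}c_t-\mathcal C^*(\I).
\]
Here $\mathcal C^*(\I)$ is the expected cost of running the benchmark from $x_1$ on $\I$, regarded as a fixed sequence, with epoch lengths $\ell_k^*=\lfloor\tilde\tau(D_*^{i_k},D_*^{i_{k+1}})\rfloor+1$. This length equals $\lceil\tau_k^*\rceil$ unless $\tilde\tau$ is exactly a positive integer. Remark~\ref{rem:tie} explains why such ties are rounded upward.

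\section{Unknown-Modes and Unknown-Sequence Setup}\label{sec:unknown}

\subsection{Parameter Estimation}

Fix $\zeta\in(0,\frac12)$ and $\delta\in(0,\frac1{3|\M|})$. Each mode has an offset $\bar c_i\ge2$, a regularizer $\lambda_i$, and an initial estimate $\Theta_0^i$. As in \cite{source}, we require
\begin{equation}\label{eq:tuning}
\lambda_i=\sigma^2\bar c_i/80,\qquad
\|\Theta_0^i-\Theta_*^i\|_F\le\epsilon_i:=\sigma\sqrt{2d_xd_i/\lambda_i}.
\end{equation}
Let $\mathcal T_i(t)=\{s<t:i(s)=i\}$, $N_i(t)=\bar c_i+|\mathcal T_i(t)|$ and $L_t=\log(2d_xt/\delta)>1$. The \emph{data} of mode $i$ at time $t$ are the pair $(\hat\Theta,E)$ defined by
\begin{align*}
V&=\lambda_iI+\sum_{s\in\mathcal T_i(t)}z_sz_s^\top,&
\hat\Theta&=V^{-1}\Big(\lambda_i\Theta_0^i+\sum_{s\in\mathcal T_i(t)}z_sx_{s+1}^\top\Big),\\
r&=\Big(\sigma\sqrt{2d_x\log\tfrac{d_x\det V}{\delta\det(\lambda_iI)}}+\sqrt{\lambda_i}\,\epsilon_i\Big)^2,&
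E&=\mu V^{-1},\quad \mu=r+\vartheta_i\sqrt{r\|V\|}.
\end{align*}

\subsection{Control Design by the Relaxed SDP}

Given a pair $(\Theta,E)$ with $E\succeq0$, the relaxed primal and dual programs for mode $i$ are
\begin{align}
\min_{\Sigma\succeq0}\ G^i\bullet\Sigma\quad&\text{s.t.}\quad
\Sigma_{xx}\succeq\Theta^\top\Sigma\Theta+(\sigma^2-E\bullet\Sigma)I,\label{eq:primal}\\
\max_{P\succeq0}\ \sigma^2\tr P\quad&\text{s.t.}\quad
M(P):=G^i-\diag(P,0)+\Theta P\Theta^\top-\tr(P)E\succeq0.\label{eq:dual}
\end{align}
Optimal solutions define the learned design $D^i(\Theta,E)=(K,P,H)$ through
\[
K=\Sigma_{ux}\Sigma_{xx}^{-1},\qquad Y=\binom IK,\qquad H=Y^\top\big(G^i-2\tr(P)E\big)Y .
\]

\begin{lemma}[Lipschitz design]\label{lem:sdp}
For every sufficiently small constant $\varepsilon_0>0$, the map $D^i$ is well defined and $C$-Lipschitz on
\[
\mathcal U^i=\{(\Theta,E):E\succeq0,\ \|\Theta-\Theta_*^i\|+\|E\|\le\varepsilon_0\},
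\]
and $D^i(\Theta_*^i,0)=D_*^i$. On $\mathcal U^i$, with $F=\Theta^\top Y$,
\begin{equation}\label{eq:lyap}
\tfrac{\alpha_0}2(I+K^\top K)\preceq H\preceq P-F^\top PF,\qquad 0\preceq P\preceq CI .
\end{equation}
Here $C$ does not depend on $\varepsilon_0$.
\end{lemma}

\section{Algorithm Design}\label{sec:alg}

Mode $i$ is \emph{certified} at time $t$ if
\begin{equation}\label{eq:cert}
L_t\le N_i(t)^{1/2-\zeta}.
\end{equation}
Let $b_i\in[1,\vartheta]$ be a known bound on $\|B_*^i\|$. The exploration variance in mode $i=i(t)$ is
\begin{equation}\label{eq:gamma}
\Gamma_t=\frac{\sigma^2}{b_i}\Big(\frac{\bar c_i}{N_i(t)}\Big)^{\zeta}\le\sigma^2 .
\end{equation}
As in \cite{source}, the fallback designs $D_{\rm f}^i$ are available to the algorithm.

\begin{algorithm}[H]
\caption{Safety-Aware Switching \cite{source}, epoch $k$}\label{alg:sas}
\begin{algorithmic}[1]
\State For $i\in\{i_k,i_{k+1}\}$, form the data $(\hat\Theta,E)$ of mode $i$ at time $t_k$.
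\State Set $D_k^i=D^i(\hat\Theta,E)$ if mode $i$ is certified at time $t_k$, and $D_k^i=D_{\rm f}^i$ otherwise.
\State Set $\tau_k=\tau(D_k^{i_k},D_k^{i_{k+1}})$ and $t_{k+1}=t_k+\lceil\tau_k\rceil$.
\State For $t_k\le t<t_{k+1}$, apply $u_t=K_tx_t+\eta_t$, where $K_t$ is the gain of $D_k^{i_k}$ and $\eta_t\sim\mathcal N(0,\Gamma_tI)$ is drawn afresh.
\end{algorithmic}
\end{algorithm}

To define the algorithm on every outcome, we select optimizers by a fixed measurable rule and use $D_{\rm f}^i$ if the programs give no design with $0\prec H\preceq P$. This does not occur on the event of Lemma~\ref{lem:boot}.\footnote{The pseudocode of \cite{source} repeats the test for mode $i_{k+1}$ at each step of the epoch. The proof covers that variant too. The repeated test can replace $D_k^{i_{k+1}}$ by the fallback design only when $e_{k+1}=1$ in Appendix~\ref{app:regret}, and Lemma~\ref{lem:epoch} uses only that the epoch length lies between $\tau_k$ and a constant.}

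\begin{remark}[Tuning]\label{rem:tuning}
Equations \eqref{eq:tuning} and \eqref{eq:gamma} are those of \cite[Theorem 10]{source}, after eliminating its parameter $\bar p^i$ through $\bar c_i^{\,\zeta}=2\bar\kappa_i^2b_i\bar p^i$, where $\bar\kappa_i^2=2\nu/(\alpha_0\sigma^2)$. That theorem also expresses $\bar p^i$ in terms of $\sqrt{\lambda_i}$, which makes the definition circular. For $\vartheta_i\ge1$ it forces $\bar c_i^{\,\zeta}>1+\sqrt{\bar c_i}$, which has no solution when $\zeta<\frac12$. We replace this one equation by the requirement that $\bar c_i$ exceed a constant, whose numerical value we do not track.
\end{remark}

Call a design \emph{admissible} for mode $i$ if it equals $D_{\rm f}^i$ or belongs to $D^i(\mathcal U^i)$. We fix $\varepsilon_0$ as in the next lemma.

\begin{lemma}[One epoch]\label{lem:epoch}
Let $\varepsilon_0$ be a sufficiently small constant. If $D=(K,P,H)$ and $D'$ are admissible for modes $i$ and $j$, and $\ell=\lceil\tau(D,D')\rceil$, then
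\begin{gather*}
\|D\|\le C,\qquad \ell\le C,\qquad \|(A_*^i+B_*^iK)^\ell\|\le\beta:=\tfrac12(1+\sqrt{\bar\alpha})<1,\\
|\tau(D,D')-\tau(D_*^i,D_*^j)|\le C\big(\|D-D_*^i\|+\|D'-D_*^j\|\big).
\end{gather*}
\end{lemma}

\section{Theoretical Guarantees}\label{sec:guar}

\subsection{State Norm and Design Error Bounds}

With $N=N_i(t)$, exploration contributes about $\bar c_i^{\,\zeta}N^{1-\zeta}$ to every eigenvalue of $V$. The random fluctuations and the parameter $\mu$ are at most of order $L_t\sqrt N$. The test \eqref{eq:cert} reads $L_t\sqrt N\le N^{1-\zeta}$, so the data of a certified mode have error $O(\bar c_i^{-\zeta})$. An induction over epochs turns this comparison into the following lemma.

\begin{lemma}\label{lem:boot}
There is a constant $\bar c$ with the following property. If $\bar c_i\ge\bar c$ for all $i$, then with probability at least $1-2|\M|\delta$ every design $D_k^i$ of Algorithm~\ref{alg:sas} is admissible and, for all $t$ and $k$,
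\[
\|z_t\|^2\le CL_t,\qquad
\|D_k^i-D_*^i\|\le C\min\big\{1,\ L_{t_k}N_i(t_k)^{\zeta-1/2}\big\}.
\]
\end{lemma}

\subsection{Regret Bound Analysis}

\begin{definition}[\cite{source}]
The switch from $i_k$ to $i_{k+1}$ is \emph{malignant} unless $P_*^{i_{k+1}}\preceq P_*^{i_k}$, in which case it is \emph{benign}. We write $n_m$ for the number of malignant switches in $\I$.
\end{definition}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:noise} and~\ref{as:system} hold, and fix $\zeta\in(0,\frac12)$ and $\delta\in(0,\frac1{3|\M|})$. Run Algorithm~\ref{alg:sas} with \eqref{eq:tuning}, \eqref{eq:gamma} and $\bar c_i\ge\bar c$. Put $L=\log(n_s/\delta)$. With probability at least $1-3|\M|\delta$, both of the following hold.
\begin{enumerate}
\item[(a)] The regret satisfies
\begin{equation}\label{eq:main}
R(\I)\le C_1\Big(n_mL+|\M|^{\zeta}n_s^{1-\zeta}+|\M|^{1/2-\zeta}n_s^{1/2+\zeta}L^2\Big).
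\end{equation}
For $\zeta=\frac14$, this is of order $n_mL+|\M|^{1/4}n_s^{3/4}L^2$.
\item[(b)] The same bound holds for $R^{\rm int}(\I)$, with $C_2$ in place of $C_1$. For $\zeta=\frac13$, moreover,
\[
R^{\rm int}(\I)\le C_2\big(n_mL+|\M|^{1/3}n_s^{2/3}L^3\big).
\]
\end{enumerate}
The factor $C_1$ depends only on the constants and on $\max_i\bar c_i$. The factor $C_2$ also depends on the rounding margin $g>0$, the least value of $\lfloor\tilde\tau\rfloor+1-\tilde\tau$ over the numbers $\tilde\tau=\tilde\tau(D_*^i,D_*^j)$.
\end{theorem}

Theorem 16 of \cite{source} bounds the expected regret on a good event of this probability. For a fixed sequence $\I$ and our event $\mathcal E$, the right side of \eqref{eq:main} bounds both $\E[R(\I)1_{\mathcal E}]$ and $\E[R(\I)\mid\mathcal E]$. This gives that theorem, without its additional term $|\M|L^{(3-2\zeta)/(1-2\zeta)}$.

\section{Conclusion}\label{sec:concl}

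The regret bound for SAS follows from Lipschitz dependence of the design on the data, one concentration inequality, and the Riccati identity. The proof also locates the source of the exponent $3/4$. Gain errors enter the regret quadratically, while errors in real-valued dwell times enter linearly. Rounding removes the linear term and leads to the exponent $2/3$. The $(\bar\alpha,\bar\beta)$-controllability statements of \cite{source} are separate from the regret theorem, and we have neither used nor reproved them.

\appendix

\section{Preliminaries and Supplementary Results}\label{app:prelim}

We use two textbook facts.
\begin{itemize}
\item[(F1)] If an SDP is strictly feasible and has finite optimal value, then its dual attains its optimum and the two values agree \cite[Theorem 2.4.1]{bental}.
\item[(F2)] Let $X$ have mean zero. If $\E e^{X^2/v^2}\le2$, then $\E e^{\theta X}\le e^{C\theta^2v^2}$ for all $\theta$. If $\E e^{|X|/v}\le2$, the same bound holds for $|\theta|\le1/(Cv)$. Here $C$ is absolute \cite[Propositions 2.5.2 and 2.7.1]{vershynin}.
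\end{itemize}

Extend $\I$ arbitrarily, so that the process runs forever. Put $\xi_t=(\omega_t,\eta_t)$, with $\omega_1=0$ and $\F_0$ trivial. Epochs last at least one step, so $i(t)$ and $\Gamma_t$ are $\F_{t-1}$-measurable. Thus $\xi_t$ is conditionally centered, and $\E[e^{\|\xi_t\|^2/C}\mid\F_{t-1}]\le2$ because $\Gamma_t\le\sigma^2$. Since $\sum_t2e^{-3L_t}\le\delta$, Markov's inequality shows that, with probability at least $1-\delta$,
\begin{equation}\label{eq:noise}
\|\xi_t\|^2\le CL_t\qquad\text{for all }t.
\end{equation}
For an $\F_s$-measurable quantity $X_s$, write $X_s^\circ=X_s-\E[X_s\mid\F_{s-1}]$.

\begin{lemma}\label{lem:conc}
Let $X_s=p_s+a_s^\top\xi_s+\xi_s^\top W_s\xi_s$ have $\F_{s-1}$-measurable coefficients, and fix $\Lambda\ge1$. With probability at least $1-\delta/(2d^2)$, the following holds for all $t\ge1$ and $0\le n\le t$. If $\|a_s\|\le\Lambda\sqrt{L_t}$ and $\|W_s\|\le\Lambda$ for all $s\le t$, and $(a_s,W_s)\ne0$ for at most $n$ of these $s$, then
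\[
\Big|\sum_{s\le t}X_s^\circ\Big|\le C\Lambda L_t\sqrt n .
\]
\end{lemma}

\begin{proof}
The case $n=0$ is trivial, so fix $1\le n\le t$. Set all coefficients to zero from the first index at which a hypothesis is violated. This change is predictable, so we may assume that the hypotheses always hold.

Take $\theta=\pm1/(C\Lambda\sqrt n)$ with $C$ large. Apply (F2) to the linear and quadratic parts of $X_s^\circ$, and combine them by Cauchy--Schwarz. This gives $\E[e^{\theta X_s^\circ}\mid\F_{s-1}]\le e^{\iota_sL_t/n}$, where $\iota_s$ is the indicator of $(a_s,W_s)\ne0$. Hence the partial products of $\exp(\theta X_s^\circ-\iota_sL_t/n)$ form a supermartingale, and $\E\exp(\theta\sum_{s\le t}X_s^\circ)\le e^{L_t}$. By Markov's inequality,
\[
\mathbb P\Big(\Big|\theta\sum_{s\le t}X_s^\circ\Big|>(h+1)L_t\Big)\le2e^{-hL_t}\le2\Big(\frac{\delta}{2t}\Big)^h .
\]
For $h\ge3$, the sum over all $t$ and $n\le t$ is at most $4\delta\,2^{-h}$. Choose $h$ with $2^h\ge8d^2$.
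\end{proof}

\section{Omitted Proofs}\label{app:proofs}

\subsection{Control Design and Dwell Time}

The inequalities \eqref{eq:lyap} imply $\frac{\alpha_0}2I\preceq H\preceq P$ and $F^\top PF\preceq q(D)P$. Any design satisfying them therefore has
\begin{equation}\label{eq:decay}
\|D\|\le C,\qquad 1\le\rho(D)\le C,\qquad 0\le q(D)\le1-\tfrac1C,\qquad \|F^\ell\|^2\le\rho(D)q(D)^\ell\quad(\ell\ge1).
\end{equation}
By Assumption~\ref{as:system}, the exact designs $D_*^i$ and $D_{\rm f}^i$ satisfy \eqref{eq:lyap} with their true closed-loop matrices.

\begin{proof}[\bf Proof of Lemma~\ref{lem:sdp}]
We drop the mode index.

\emph{Existence.} Let $\Sigma_*$ be the stationary covariance of $z_t$ under the gain $K_*$. It satisfies $(\Sigma_*)_{xx}=\Theta_*^\top\Sigma_*\Theta_*+\sigma^2I$ and $\alpha_0\tr\Sigma_*\le G\bullet\Sigma_*=J_*\le\nu$. For every feasible $P$ in \eqref{eq:dual}, it follows that
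\[
0\le M(P)\bullet\Sigma_*\le\nu-(\sigma^2-C\varepsilon_0)\tr P .
\]
For small $\varepsilon_0$ this gives $\tr P\le C$, so \eqref{eq:dual} attains its optimum. A small positive multiple of $I$ is strictly feasible. By (F1), \eqref{eq:primal} attains the same value.

Let $\Sigma$ and $P$ be any optimal solutions. Then $\alpha_0\tr\Sigma\le G\bullet\Sigma=\sigma^2\tr P\le C$, and so $\Sigma_{xx}\succeq(\sigma^2-C\varepsilon_0)I\succ0$. Complementary slackness gives $M(P)\Sigma=0$. Multiplying the first block column by $\Sigma_{xx}^{-1}$ yields
\begin{equation}\label{eq:kernel}
M(P)Y=0 .
\end{equation}
In particular $Y^\top M(P)Y=0$, and therefore
\[
P-F^\top PF=Y^\top\big(G-\tr(P)E\big)Y\succeq H\succeq\tfrac{\alpha_0}2Y^\top Y
\]
for small $\varepsilon_0$. This proves \eqref{eq:lyap}.

\emph{Lipschitz bound.} Take solutions for two points of $\mathcal U$ at distance $h$. Mark the second by primes, and put $\Delta=P-P'$. By \eqref{eq:kernel} and the symmetry of $M(P)$,
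\[
0=Y^\top\big(M(P)-M'(P')\big)Y'=-\Delta+F^\top\Delta F'+O(h+\varepsilon_0\|\Delta\|).
\]
Here we used $\Theta P\Theta^\top-\Theta'P'\Theta'^\top=\Theta\Delta\Theta'^\top+O(h)$ and $\tr(P)E-\tr(P')E'=\tr(\Delta)E+O(h)$. The powers of $F$ and $F'$ decay geometrically by \eqref{eq:decay}. Iterating the identity thus gives $\|\Delta\|\le C(h+\varepsilon_0\|\Delta\|)$, and so $\|\Delta\|\le Ch$ for small $\varepsilon_0$.

The second block row of \eqref{eq:kernel} reads $K=-M(P)_{uu}^{-1}M(P)_{ux}$, where $M(P)_{uu}\succeq\frac{\alpha_0}2I$. Hence $\|K-K'\|\le Ch$, and then $\|H-H'\|\le Ch$. The case $h=0$ shows that the design is unique.

This comparison used only \eqref{eq:lyap} and \eqref{eq:kernel}. By \eqref{eq:square}, the design $D_*$ satisfies \eqref{eq:kernel} at $(\Theta_*,0)$. Therefore $D(\Theta_*,0)=D_*$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:epoch}]
Admissible designs satisfy \eqref{eq:decay}, and $\rho$ and $q$ are $C$-Lipschitz on them. With $w=\bar\alpha/(\rho(D)\rho(D'))$, we can write
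\[
\tau(D,D')=\frac{\log w}{\log\max\{w,q(D)\}} .
\]
The arguments of both logarithms lie in $[1/C,1-1/C]$. Thus $\tau$ is bounded and $C$-Lipschitz, with $C$ independent of $\varepsilon_0$.

Since $\ell\ge\tau(D,D')$, we have $\|F^\ell\|^2\le\rho(D)q(D)^\ell\le\bar\alpha$. The true closed-loop matrix is $F+O(\varepsilon_0)$, and both $\ell$ and $\|F\|$ are at most $C$. Its $\ell$th power therefore has norm at most $\sqrt{\bar\alpha}+C\varepsilon_0$, which is at most $\beta$ for small $\varepsilon_0$.
\end{proof}

\subsection{Stability Analysis}

\begin{proof}[\bf Proof of Lemma~\ref{lem:boot}]
\emph{The event.} The gain $K_s$ is $\F_{s-1}$-measurable, except at the first step of an epoch that repeats a certified mode. There it depends on $\omega_s$ through $\hat\Theta$. To cover this case, let $\hat\Theta'$ and $K_s'$ be the estimate and the gain at time $s$ when $\omega_s$ is replaced by zero. This replacement leaves $V$ and $E$ unchanged, and $K_s'$ is always $\F_{s-1}$-measurable. Put
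\begin{equation}\label{eq:zprime}
z_s'=\binom{x_s}{K_s'x_s+\eta_s}=\binom I{K_s'}(x_s-\omega_s)+U_s\xi_s,\qquad
U_s=\begin{pmatrix}I&0\\K_s'&I\end{pmatrix}.
\end{equation}
For each mode $i$, apply Lemma~\ref{lem:conc} to every entry of
\begin{equation}\label{eq:two}
1_{\{i(s)=i\}}\,z_s'z_s'^\top\qquad\text{and}\qquad 1_{\{s\ge2,\ i(s-1)=i\}}\,z_{s-1}\omega_s^\top,
\end{equation}
with a constant $\Lambda$ chosen below. There are at most $2d^2|\M|$ such sequences. Their conclusions and \eqref{eq:noise} hold together with probability at least $1-2|\M|\delta$. We work on this event.

\emph{The induction.} We show, by induction on $k$, that every mode $i$ certified at time $t=t_k$ satisfies
\begin{equation}\label{eq:ind}
\|\hat\Theta-\Theta_*^i\|+\|E\|\le\tfrac{\varepsilon_0}2L_tN^{\zeta-1/2},\qquad
\|\hat\Theta-\hat\Theta'\|\le\tfrac{\varepsilon_0}2N^{-1/2},\qquad N=N_i(t).
\end{equation}
By \eqref{eq:cert}, these bounds put both $(\hat\Theta,E)$ and $(\hat\Theta',E)$ in $\mathcal U^i$.

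Assume \eqref{eq:ind} at all earlier switching times; for $k=0$ this assumes nothing. Lemma~\ref{lem:epoch} then applies to each epoch $j<k$. Together with \eqref{eq:noise}, it gives $\|x_{t_{j+1}}\|\le\beta\|x_{t_j}\|+C\sqrt{L_{t_{j+1}}}$. Summing the geometric series bounds the state at the switching times, and the bounded gains and epoch lengths extend the bound to the times in between. Using also Lemma~\ref{lem:sdp}, we obtain
\begin{equation}\label{eq:state}
\|z_s\|\le C\sqrt{L_s},\qquad \|K_s'\|\le C,\qquad \|K_s-K_s'\|\le CN_{i(s)}(s)^{-1/2}\qquad(s<t).
\end{equation}
These constants depend on neither $k$ nor $\Lambda$. We can therefore fix $\Lambda$ in advance so that \eqref{eq:state} implies the coefficient bounds of Lemma~\ref{lem:conc}. They hold for the first sequence in \eqref{eq:two} up to time $t-1$, and for the second up to time $t$.

\emph{Excitation.} Let mode $i$ be certified at time $t$, and let all sums run over $s\in\mathcal T_i(t)$. By \eqref{eq:state},
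\[
\sum\|z_sz_s^\top-z_s'z_s'^\top\|\le CL_t\sum N_i(s)^{-1/2}\le CL_t\sqrt N .
\]
Lemma~\ref{lem:conc} now gives
\begin{equation}\label{eq:fluct}
V=\lambda_iI+\sum\E[z_s'z_s'^\top\mid\F_{s-1}]+O(L_t\sqrt N),\qquad
\sum z_s\omega_{s+1}^\top=O(L_t\sqrt N).
\end{equation}
For $s\ge2$, the conditional covariance of $\xi_s$ is $\diag(\sigma^2I,\Gamma_sI)\succeq\Gamma_sI$. Also $\|U_s^{-1}\|\le1+\|K_s'\|\le C$. By \eqref{eq:zprime} and \eqref{eq:gamma},
\[
\E[z_s'z_s'^\top\mid\F_{s-1}]\succeq\Gamma_sU_sU_s^\top\succeq C^{-1}(\bar c_i/N)^\zeta I .
\]
There are at least $N-\bar c_i-1$ such terms, and $\lambda_i\ge C^{-1}\bar c_i(\bar c_i/N)^\zeta$. Certification gives $L_t\sqrt N\le N^{1-\zeta}$. Hence $V\succeq(C^{-1}\bar c_i^{\,\zeta}-C)N^{1-\zeta}I$. For large $\bar c$, it follows that
\begin{equation}\label{eq:inverse}
\|V^{-1}\|\le C\bar c_i^{-\zeta}N^{\zeta-1}.
\end{equation}

\emph{Estimation.} By \eqref{eq:state}, $\|V\|\le CNL_t$ and $\|V\|/\lambda_i\le1+CtL_t$. Thus $r\le CL_t$ and $\mu\le CL_t\sqrt N$. By \eqref{eq:tuning}, $\lambda_i\epsilon_i\le C\sqrt N$, so \eqref{eq:fluct} gives
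\[
V(\hat\Theta-\Theta_*^i)=\lambda_i(\Theta_0^i-\Theta_*^i)+\sum z_s\omega_{s+1}^\top=O(L_t\sqrt N).
\]
Finally, $V(\hat\Theta-\hat\Theta')$ is either zero or $z_{t-1}\omega_t^\top$, so its norm is at most $CL_t\le CN^{1/2-\zeta}$. Multiplying these bounds by \eqref{eq:inverse} gives \eqref{eq:ind} with $C\bar c_i^{-\zeta}$ in place of $\varepsilon_0/2$. A large enough constant $\bar c$ closes the induction.

Admissibility and the state bound now hold at all times. For a certified mode, the design error follows from \eqref{eq:ind} and Lemma~\ref{lem:sdp}. For an uncertified mode, the minimum in the statement equals $1$, and $\|D_{\rm f}^i-D_*^i\|\le C$.
\end{proof}

\subsection{Regret Bound Analysis}\label{app:regret}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
In this proof $C$ may also depend on $\max_i\bar c_i$. Put $X_1=0$ and $X_{t+1}=x_{t+1}^\top P_*^{i(t)}x_{t+1}$. Intersect the event of Lemma~\ref{lem:boot} with the events of Lemma~\ref{lem:conc} for the sequences $X_t$ and $\|\eta_t\|^2$, whose coefficients are controlled by the state bound. The intersection has probability at least $1-3|\M|\delta$. On it we have $T\le Cn_s$, $L_T\le CL$, and
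\begin{equation}\label{eq:mart}
\sum_{t<T}X_{t+1}^\circ\le CL\sqrt{n_s},\qquad
\sum_{t<T}\|\eta_t\|^2\le d\sum_{t<T}\Gamma_t+CL\sqrt{n_s}.
\end{equation}

Let $j_k$ be the number of occurrences of $i_k$ among $i_0,\dots,i_k$, and put $e_k=\min\{1,L_Tj_k^{\zeta-1/2}\}$. Since $\bar c_i\ge2$, we have $N_{i_k}(t_k)\ge j_k$ and $N_{i_{k+1}}(t_k)\ge j_{k+1}$. For $t$ in epoch $k$, Lemmas~\ref{lem:epoch} and~\ref{lem:boot} and \eqref{eq:gamma} therefore give
\begin{equation}\label{eq:errors}
\|K_t-K_*^{i_k}\|\le Ce_k,\qquad |\tau_k-\tau_k^*|\le C(e_k+e_{k+1}),\qquad \Gamma_t\le Cj_k^{-\zeta}.
\end{equation}
If mode $i$ occurs $v_i$ times in $\I$, then for $0<p<1$ concavity yields
\begin{equation}\label{eq:count}
\sum_{k\le n_s}j_k^{-p}\le\sum_{i\in\M}\frac{v_i^{1-p}}{1-p}\le\frac{|\M|^p(n_s+1)^{1-p}}{1-p}.
\end{equation}

\emph{Part (a).} In mode $i=i(t)$, the Riccati identity \eqref{eq:square} becomes
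\begin{equation}\label{eq:step}
c_t-J_*^i=x_t^\top P_*^ix_t-x_{t+1}^\top P_*^ix_{t+1}+X_{t+1}^\circ+(u_t-K_*^ix_t)^\top S^i(u_t-K_*^ix_t).
\end{equation}
Summed over $t<T$, the first two terms on the right telescope to
\begin{equation}\label{eq:tele}
x_1^\top P_*^{i_0}x_1+\sum_{k=1}^{n_s-1}x_{t_k}^\top\big(P_*^{i_k}-P_*^{i_{k-1}}\big)x_{t_k}-x_T^\top P_*^{i_{n_s-1}}x_T .
\end{equation}
Benign switches contribute nonpositive terms, so \eqref{eq:tele} is at most $C(n_m+1)L$. By \eqref{eq:errors}, the last term of \eqref{eq:step} is at most $C(Le_k^2+\|\eta_t\|^2)$ in epoch $k$. Epochs have bounded length, so \eqref{eq:mart} and \eqref{eq:count} with $p=\zeta$ give
\begin{equation}\label{eq:cost}
\sum_{t<T}\big(c_t-J_*^{i(t)}\big)\le C\Big(n_mL+L\sqrt{n_s}+|\M|^\zeta n_s^{1-\zeta}+L\sum_{k\le n_s}e_k^2\Big).
\end{equation}
By \eqref{eq:errors}, the second sum in \eqref{eq:regret} is at most $C\sum_{k\le n_s}e_k$. Finally, \eqref{eq:count} with $p=\frac12-\zeta$ gives
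\[
\sum_{k\le n_s}e_k^2\le\sum_{k\le n_s}e_k\le CL\,|\M|^{1/2-\zeta}n_s^{1/2+\zeta}.
\]
This proves \eqref{eq:main}.

\emph{Part (b).} Write
\[
R^{\rm int}(\I)=\sum_{t<T}\big(c_t-J_*^{i(t)}\big)+\sum_{k<n_s}\big(\lceil\tau_k\rceil-\ell_k^*\big)J_*^{i_k}+\Big(\sum_{k<n_s}\ell_k^*J_*^{i_k}-\mathcal C^*(\I)\Big).
\]
The function $\tilde\tau$ is uniformly continuous in $(\rho(D),\rho(D'),q(D))$ on the compact range given by \eqref{eq:decay}. Hence there is $g'\in(0,1)$, depending only on $g$ and the constants, such that $e_k+e_{k+1}\le g'$ implies $\lceil\tau_k\rceil\le\ell_k^*$. In all cases, then, $\lceil\tau_k\rceil-\ell_k^*\le C(e_k+e_{k+1})^2/g'^2$.

For the last bracket, apply \eqref{eq:step} to the benchmark and take expectations. The last two terms vanish, which leaves the expectation of \eqref{eq:tele}. By \eqref{eq:decay}, each benchmark epoch multiplies $\E\|x\|^2$ by at most $\bar\alpha$ and adds at most $C$. So $\E\|x\|^2\le C$ at its switching times, and the bracket is at most $C+C\sum_k\|P_*^{i_k}-P_*^{i_{k-1}}\|$. For a benign switch,
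\[
\|P_*^{i_k}-P_*^{i_{k-1}}\|\le\tr P_*^{i_{k-1}}-\tr P_*^{i_k},
\]
and for a malignant switch the same holds after adding $C$. The traces telescope, so the bracket is at most $C(n_m+1)$.

Thus $R^{\rm int}(\I)$ is bounded by the right side of \eqref{eq:cost}, with a factor that depends also on $g$. The first claim follows as in part (a). For $\zeta=\frac13$, \eqref{eq:count} with $p=\frac13$ gives $\sum_ke_k^2\le CL^2|\M|^{1/3}n_s^{2/3}$, which proves the second.
\end{proof}

\begin{remark}[Ties]\label{rem:tie}
The following example, which the proof does not use, explains the definition of $\ell_k^*$. Alternate between two identical scalar modes with $A_*=\frac12$, $B_*=0$, $\vartheta_i=1$, $\bar\alpha=\frac14$ and Gaussian noise. Then $n_m=0$, and the benchmark has $\tilde\tau=1$. For a learned design, \eqref{eq:kernel} gives $q=F^2+\mu y^2$, where $y^2=Y^\top V^{-1}Y\ge1/\|V\|$. With probability at least $1-\delta$, we have $\|V^{1/2}(\hat\Theta-\Theta_*)\|\le\sqrt r$ at all times in a given mode \cite[Theorem 2]{abbasi}. In that case $F^2\ge\frac14-\sqrt r\,y$ and $\mu y^2>\sqrt r\,y$, so $q>\frac14$. Every certified epoch then lasts at least two steps, whereas $\lceil\tau_k^*\rceil=1$.
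\end{remark}

\end{document}
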